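\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Mean--variance equilibrium without a risk-free asset:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Lam, Xu and Yin found an equilibrium allocation for a
mean--variance investor who has constant positive risk aversion and trades
only two stocks, with constant coefficients and distinct volatility vectors.
The allocation is affine in wealth, and its slope and intercept form the
unique continuous solution of two integral equations. We prove their theorem
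directly from the definition of equilibrium, without the extended
Hamilton--Jacobi--Bellman equation or a verification theorem. One identity
for the reward shows that an affine law with continuous coefficients is an
equilibrium against square-integrable deviations if and only if the two
equations hold. The first equation is a scalar ordinary differential equation
in disguise. It forces the kernel of the second to vanish, so the second
needs no solving.

\medskip
\textbf{Key words:} mean--variance criterion, time inconsistency, equilibrium
control, risky assets only, completion of squares.

\section{Introduction}

Since Markowitz (1952), a standard way to choose a portfolio has been to
weigh the mean of terminal wealth against its variance. When trading takes
place over time, this criterion is time-inconsistent: the plan preferred
today need not be the plan preferred tomorrow.

One response is to commit to the initial plan, as in Li and Ng (2000) and
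Zhou and Li (2000). Another, going back to Strotz (1955), is to look for an
equilibrium among the investor's successive selves. Basak and Chabakauri
(2010) obtain the time-consistent mean--variance strategy in a market with a
bank account. Bj\"ork and Murgoci (2010) give a general method, consisting of
an extended Hamilton--Jacobi--Bellman (HJB) system and a verification theorem.

Lam, Xu and Yin (2016) apply this method to two stocks and no bank account;
see also Lam et al.\ (2019). Their main result, Theorem 3 together with
Proposition 1 of the 2016 paper, gives the equilibrium in the form
$k_1(t)x+k_2(t)$, where $k_1$ solves a nonlinear integral equation and $k_2$
a Volterra equation. They compute the terminal variance under an arbitrary
affine law, which involves iterated integrals, and insert it into the first
order condition of the HJB system. The two equations are then treated by the
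Arzel\`a--Ascoli theorem, Gronwall's inequality and an iterated contraction.
Pun (2018) handles several risky assets, also by extended dynamic
programming, and expresses the strategy through an Abel differential
equation. Credit for a reduction to an equation of that type belongs to that
paper. We have not had access to the full texts of Pun (2018) and Lam et al.\
(2019), and we claim no priority for the explicit formulas below.

Our tool is borrowed from linear--quadratic control. Completing a square
with separate weights for the second moment and the squared mean is standard
for mean-field problems; see Yong (2013). Closed-loop equilibria of such
problems are constructed through multi-person games by Yong (2017) and
characterized by Wang (2020). Chen et al.\ (2026) characterize linear
equilibria of an infinite-horizon problem with non-exponential discounting by
a direct perturbation argument similar in spirit to the one used here.

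The contribution of this paper is a short, self-contained proof of the
theorem of Lam, Xu and Yin. It rests on two observations. First, two
applications of It\^o's formula give an exact expression for the reward of
every admissible control. It shows that the gain from deviating during
$[t,t+h)$ is at most a constant times $\int_t^{t+h}\Var_{t,x}(X_s)\,ds$.
This is $o(h)$, because wealth at time $t$ is known. The same expression
gives the converse, so it replaces the moment formulas, the HJB system and
the verification theorem. Second, the Volterra kernel is a multiple of the
residual of the equation for $k_1$, and is therefore zero. Existence and
uniqueness then come down to one autonomous ordinary differential equation
(ODE). As in the original theorem, uniqueness of the equilibrium is asserted
only within the affine class.

Section~\ref{sec:form} sets up the model. Section~\ref{sec:port} states the
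results and discusses special cases and the iterative scheme of Lam et al.\
(2016). Section~\ref{sec:conc} is a brief summary. The appendices contain the
complete proofs.

\section{Problem formulation and equilibrium controls}\label{sec:form}

Let $W$ be a standard $d$-dimensional Brownian motion and let $T>0$. Two
stocks have prices
\[
dS_{is}=S_{is}(\alpha_i\,ds+\sigma_i\cdot dW_s),\qquad i=1,2,
\]
with constants $\alpha_i\in\mathbb R$ and $\sigma_i\in\mathbb R^d$. Lam et
al.\ (2016) take $d=2$ and $\sigma_i=(\sigma_{i1},\sigma_{i2})$. Write
\[
\beta=\alpha_1-\alpha_2,\qquad c=\sigma_1-\sigma_2 .
\]
If the amount $u_s$ is held in stock 1 and the rest in stock 2, wealth obeys
\begin{equation}\label{eq:wealth}
dX_s=(\alpha_2X_s+\beta u_s)\,ds+(X_s\sigma_2+u_sc)\cdot dW_s,\qquad X_t=x.
\end{equation}
For a risk aversion coefficient $\gamma>0$, the reward is
\[
J(t,x,u)=\E_{t,x}(X_T^u)-\frac\gamma2\Var_{t,x}(X_T^u).
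\]

Lam et al.\ (2016) leave admissibility implicit, and we give it its usual
meaning. A Borel function $u$ on $[0,T]\times\mathbb R$ is an
\emph{admissible control law} if, for every $(t,x)$, equation
\eqref{eq:wealth} with $u_s=u(s,X_s)$ has a unique strong solution and
$\E\int_t^Tu_s^2\,ds<\infty$. The standard estimate for linear stochastic
differential equations then gives $\E\sup_{t\le s\le T}X_s^2<\infty$. Affine
laws with continuous coefficients are admissible. The following notion is
that of Bj\"ork and Murgoci (2010), as used by Lam et al.\ (2016).

\begin{defn}[Equilibrium control law]
Given admissible laws $\hat u$ and $u$, let $u_h$ agree with $u$ on $[t,t+h)$
and with $\hat u$ on $[t+h,T]$. The law $\hat u$ is an \emph{equilibrium} if
\[
\liminf_{h\downarrow0}\frac{J(t,x,\hat u)-J(t,x,u_h)}{h}\ge0
\]
for every admissible $u$ and every $(t,x)\in[0,T)\times\mathbb R$. Its value
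function is $V(t,x)=J(t,x,\hat u)$.
\end{defn}

Below, $\hat u$ is always affine with continuous coefficients. The wealth
under $u_h$ is then $X^u$ up to time $t+h$ and solves a linear equation
afterwards, so it is well defined and its control is square integrable.

\section{Portfolio selection with two stocks}\label{sec:port}

\subsection{The mean--variance equilibrium}

For any $k_1\in C[0,T]$, the portfolio with the fraction $k_1$ of its value
in stock 1 has drift and volatility
\[
\mu(t)=\alpha_2+\beta k_1(t),\qquad \nu(t)=\sigma_2+k_1(t)c .
\]
In this notation, the three auxiliary functions of Lam et al.\ (2016) are
\begin{gather*}
I_1(t,v)=e^{-\int_t^v\mu(s)\,ds},\qquad I_2(t,v)=e^{-\int_t^v|\nu(s)|^2ds},\\
I_3(t,v)=\beta I_2(t,T)-\{\beta+c\cdot\nu(v)\}I_2(t,v).
\end{gather*}
We also put
\[
a(t)=1/I_1(t,T),\qquad y(t)=I_2(t,T),\qquad p(t)=a(t)^2/y(t),
\]
and, for $c\ne0$, $\lambda=\beta/|c|^2$ and $\theta=\beta/|c|$.

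\begin{thm}\label{thm:main}
Assume $\gamma>0$ and $c\ne0$, and let $k_1,k_2\in C[0,T]$. The following
are equivalent.
\begin{itemize}
\item[(i)] The law $\hat u(t,x)=k_1(t)x+k_2(t)$ is an equilibrium.
\item[(ii)] For all $t\in[0,T]$,
\begin{align}
k_1(t)&=\lambda\{I_2(t,T)-1\}-\frac{c\cdot\sigma_2}{|c|^2},\label{eq:k1}\\
k_2(t)&=\lambda\Big\{\frac1\gamma I_1(t,T)I_2(t,T)
 +\int_t^TI_1(t,v)I_3(t,v)k_2(v)\,dv\Big\}.\label{eq:k2}
\end{align}
\item[(iii)] On $[0,T]$ we have $\beta+c\cdot\nu=\beta y$ and
$k_2=\lambda y/(\gamma a)$.
\end{itemize}
When these conditions hold,
\begin{equation}\label{eq:V}
V(t,x)=a(t)x-\frac\gamma2\{p(t)-a(t)^2\}x^2
 +\frac{\theta^2}{2\gamma}\int_t^Ty(s)\,ds .
\end{equation}
\end{thm}

\begin{proof}
The proof is in Appendix~\ref{app:A}.
\end{proof}

\begin{prop}\label{prop:ode}
Assume $\gamma>0$ and $c\ne0$. The system \eqref{eq:k1}--\eqref{eq:k2} has
exactly one solution with $k_1,k_2\in C[0,T]$. The corresponding function $y$
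is the solution of
\begin{equation}\label{eq:ode}
y'=y\{\sigma_*^2+\theta^2(1-y)^2\},\qquad y(T)=1,
\end{equation}
where $\sigma_*^2=|\sigma_2|^2-(c\cdot\sigma_2)^2/|c|^2\ge0$.
\end{prop}

\begin{proof}
The proof is in Appendix~\ref{app:B}.
\end{proof}

Equations \eqref{eq:k1}--\eqref{eq:k2} are equations (3.14)--(3.15) of Lam et
al.\ (2016), so these two statements contain their Theorem 3 and
Proposition 1.\footnote{Two misprints in their Theorem 3 are corrected here.
The second square is missing from the hypothesis
$(\sigma_{11}-\sigma_{21})^2+(\sigma_{12}-\sigma_{22})^2\ne0$. In $I_2$, the
expression $\sigma_{12}+k_1(\sigma_{12}-\sigma_{22})$ should be
$\sigma_{22}+k_1(\sigma_{12}-\sigma_{22})$, as it is in their equation (3.14)
and their Appendix A.}
A few comments follow; none is needed in the proofs.

\begin{itemize}
\item The sign of $\gamma$ matters. For $\gamma<0$ the limit
\eqref{eq:limit} is negative for large $|z|$, so no affine law with
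continuous coefficients is an equilibrium.

\item The pure variance reward $-\frac\gamma2\Var_{t,x}(X_T^u)$ is covered by
the same proof. Delete $a(t)x$ and $\beta aw_s$ from \eqref{eq:J}, and hence
$-\beta a(t)$ from \eqref{eq:limit}. The equilibrium conditions become
\eqref{eq:k1} and $k_2=0$, which recovers the allocation in Theorem 2 of Lam
et al.\ (2016).

\item The extended HJB system can be checked afterwards. By \eqref{eq:m1},
the expected terminal wealth in equilibrium is
$g(t,x)=a(t)x+\gamma^{-1}\theta^2\int_t^Ty\,ds$. It satisfies
$g_t+(\alpha_2x+\beta\hat u)g_x=0$, $g_{xx}=0$ and
$V_{xx}-\gamma g_x^2=-\gamma p$. Substituting \eqref{eq:V} and using (iii)
gives, for all $u\in\mathbb R$,
\[
V_t+(\alpha_2x+\beta u)V_x+\tfrac12|x\sigma_2+uc|^2(V_{xx}-\gamma g_x^2)
=-\frac\gamma2|c|^2p\,\{u-\hat u(t,x)\}^2 .
\]
The supremum over $u$ is thus zero and is attained only at $\hat u(t,x)$.
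\end{itemize}

\subsubsection*{One source of risk}

If $\sigma_1\ne\sigma_2$ are linearly dependent, then $\sigma_*=0$ and
$y\equiv1$. The slope is the constant $k_1=-c\cdot\sigma_2/|c|^2$, for which
$\nu=0$. This mixture of the stocks is a synthetic bank account with rate
$r=\alpha_2+\beta k_1$, and $k_2(t)=\gamma^{-1}\lambda e^{-r(T-t)}$. For
$\sigma_2=0$ this is the constant-coefficient strategy of Basak and
Chabakauri (2010).

\subsubsection*{Two sources of risk}

If $\sigma_1$ and $\sigma_2$ are linearly independent, then $\sigma_*^2>0$.
Separating variables in \eqref{eq:ode} determines $y(t)\in(0,1]$ by
\[
T-t=\int_{y(t)}^1\frac{dz}{z\{\sigma_*^2+\theta^2(1-z)^2\}} .
\]

\subsection{The iterative scheme for $k_1$ and $k_2$}

Lam et al.\ (2016), following Bj\"ork et al.\ (2014), compute the
coefficients by iteration from $k_1^{(0)}=k_2^{(0)}=1$. The function
$k_1^{(n)}$ is the right side of \eqref{eq:k1} evaluated at $k_1^{(n-1)}$.
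The function $k_2^{(n)}$ is the right side of \eqref{eq:k2} evaluated at
$k_2^{(n-1)}$ and the exact $k_1$. Their Theorem 4 bounds both errors by
$\sum_{i\ge n}K^{i+1}(T-t)^i/i!$, which is implied by the following statement.

\begin{thm}\label{thm:iter}
Assume $\gamma>0$ and $c\ne0$. There is a constant $K$, depending only on
$\alpha_1,\alpha_2,\sigma_1,\sigma_2$, such that for all $n\ge1$ and
$t\in[0,T]$,
\[
|k_1^{(n)}(t)-k_1(t)|\le\frac{K^{n+1}(T-t)^n}{n!},\qquad k_2^{(n)}(t)=k_2(t).
\]
\end{thm}

\begin{proof}
The proof is in Appendix~\ref{app:C}.
\end{proof}

\section{Conclusion}\label{sec:conc}

For two stocks with constant coefficients and distinct volatility vectors,
and for $\gamma>0$, exactly one affine law with continuous coefficients is a
mean--variance equilibrium. The reward identity \eqref{eq:J} explains its
form. The slope is the one that removes the term $\E(w_sX_s)$ from the
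reward, and the intercept maximizes the quadratic in $w_s$ that remains. The
only other term is a covariance with wealth, from which a short deviation
cannot profit to first order.

\begin{appendices}

\section{}\label{app:A}

\textbf{Proof of Theorem~\ref{thm:main}.} Define the residual
\[
R=\beta+c\cdot\nu-\beta y .
\]
Condition (iii) says that $R\equiv0$ and $\gamma|c|^2pk_2=\beta a$.

\medskip
\emph{(ii) is equivalent to (iii).} Since
$c\cdot\nu=c\cdot\sigma_2+|c|^2k_1$, equation \eqref{eq:k1} is the statement
$R\equiv0$. Since $I_2(t,T)=I_2(t,v)y(v)$,
\begin{equation}\label{eq:kernel}
I_3(t,v)=-R(v)I_2(t,v).
\end{equation}
So when $R\equiv0$ the integral in \eqref{eq:k2} vanishes, and \eqref{eq:k2}
reads $k_2=\lambda y/(\gamma a)$.

\medskip
\emph{The reward identity.} In this step $k_1\in C[0,T]$ is arbitrary. Fix
$(t,x)$ and omit it from expectations. Write a square-integrable control as
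$u_s=k_1(s)X_s+w_s$, so that
\[
dX_s=(\mu X_s+\beta w_s)\,ds+(X_s\nu+w_sc)\cdot dW_s .
\]
We have $a'=-\mu a$ and $p'=-(2\mu+|\nu|^2)p$. It\^o's formula for $aX$ and
$pX^2$ therefore shows that their means are absolutely continuous, with
\begin{align}
\frac{d}{ds}(a\,\E X_s)&=\beta a\,\E w_s,\label{eq:m1}\\
\frac{d}{ds}(p\,\E X_s^2)&=2p(\beta+c\cdot\nu)\,\E(w_sX_s)
 +|c|^2p\,\E w_s^2\label{eq:m2}
\end{align}
for almost every $s$. The stochastic integrals have mean zero by the
Burkholder--Davis--Gundy inequality: the square roots of their quadratic
variations are at most a constant times
$(1+\sup_s|X_s|)(\int_t^T|X_s\nu+w_sc|^2ds)^{1/2}$, a product of two
square-integrable variables.

Since $a(T)=p(T)=1$, the function
\[
s\longmapsto a\,\E X_s-\frac\gamma2\big\{p\,\E X_s^2-(a\,\E X_s)^2\big\}
\]
equals $J(t,x,u)$ at $s=T$. Differentiate it by
\eqref{eq:m1}--\eqref{eq:m2}, use $p(\beta+c\cdot\nu)=pR+\beta a^2$, and
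integrate from $t$ to $T$. The result is
\begin{equation}\label{eq:J}
\begin{split}
J(t,x,u)={}&a(t)x-\frac\gamma2\{p(t)-a(t)^2\}x^2\\
&+\int_t^T\Big[\E\Big(\beta aw_s-\frac\gamma2|c|^2pw_s^2\Big)
-\gamma pR\,\E(w_sX_s)-\gamma\beta a^2\,\Cov(w_s,X_s)\Big]ds .
\end{split}
\end{equation}

\medskip
\emph{(iii) implies (i).} Let $\delta_s=w_s-k_2(s)=u_s-\hat u(s,X_s)$. By
(iii), $R\equiv0$ and
\[
\beta aw_s-\frac\gamma2|c|^2pw_s^2=\frac\gamma2|c|^2p\,(k_2^2-\delta_s^2).
\]
Also $\Cov(w_s,X_s)=\Cov(\delta_s,X_s)$, because $k_2$ is deterministic. For
$u=\hat u$ we have $\delta=0$, and \eqref{eq:J} gives \eqref{eq:V}, since
$\gamma|c|^2pk_2^2=\theta^2y/\gamma$. For general $u$, subtraction gives
\begin{equation}\label{eq:gap}
J(t,x,\hat u)-J(t,x,u)=\frac\gamma2|c|^2\int_t^Tp\,
\big\{\E\delta_s^2+2\lambda y\,\Cov(\delta_s,X_s)\big\}\,ds .
\end{equation}
The expression in braces equals
\[
\E\big[\{\delta_s+\lambda y(X_s-\E X_s)\}^2\big]-\lambda^2y^2\,\Var(X_s),
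\]
which is at least $-\lambda^2\Var(X_s)$ because $0<y\le1$. Apply
\eqref{eq:gap} to $u_h$. Then $\delta_s=0$ from time $t+h$ on, and $X=X^u$
before that time. Hence
\[
\frac{J(t,x,\hat u)-J(t,x,u_h)}h\ge
-\frac{\gamma\theta^2}{2h}\int_t^{t+h}p(s)\,\Var(X_s^u)\,ds .
\]
The integrand does not depend on $h$, is continuous, and is zero at $s=t$.
The right side therefore tends to $0$, and $\hat u$ is an equilibrium.

\medskip
\emph{(i) implies (iii).} Take $u=\hat u+z$ with a constant $z\in\mathbb R$.
Let $m_h(s)$ and $m(s)$ be the mean wealth under $u_h$ and $\hat u$. The
corresponding processes $w$ are $k_2+z\mathbf 1_{[t,t+h)}$ and $k_2$. Both are
deterministic, so the covariance in \eqref{eq:J} vanishes, and
\begin{align*}
J(t,x,\hat u)-J(t,x,u_h)
={}&\int_t^{t+h}\Big\{\frac\gamma2|c|^2p\,(z^2+2k_2z)-\beta az
 +\gamma pRz\,m_h\Big\}ds\\
&+\gamma\int_t^TpRk_2\,(m_h-m)\,ds .
\end{align*}
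By \eqref{eq:m1}, $a(s)\{m_h(s)-m(s)\}=\beta z\int_t^{\min(s,t+h)}a(v)\,dv$.
Thus $(m_h-m)/h$ is bounded uniformly in $h$ and $s$, and tends to
$\beta za(t)/a(s)$ for $s>t$. Since $m$ is continuous with $m(t)=x$, the
quotient $\{J(t,x,\hat u)-J(t,x,u_h)\}/h$ converges to
\begin{equation}\label{eq:limit}
\frac\gamma2|c|^2p(t)z^2+z\Big\{\gamma p(t)R(t)x+\gamma|c|^2p(t)k_2(t)
-\beta a(t)+\gamma\beta a(t)\int_t^T\frac{pRk_2}{a}\,ds\Big\}.
\end{equation}
By (i) this is nonnegative for every $z$, so the expression in braces is zero
for every $x$ and every $t<T$. Its coefficient of $x$ gives $R=0$ on $[0,T)$.
The integral then vanishes, leaving $\gamma|c|^2pk_2=\beta a$. Both
identities extend to $t=T$ by continuity. \qed

\section{}\label{app:B}

\textbf{Proof of Proposition~\ref{prop:ode}.} By the equivalence of (ii) and
(iii), a solution $k_1$ of \eqref{eq:k1} determines exactly one solution
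$k_2$ of \eqref{eq:k2}. It remains to solve \eqref{eq:k1}. Put
\[
\kappa(z)=\lambda(z-1)-\frac{c\cdot\sigma_2}{|c|^2},\qquad
Q(z)=|\sigma_2+\kappa(z)c|^2=\sigma_*^2+\theta^2(1-z)^2,
\]
where the last equality comes from splitting $\sigma_2$ into components
parallel and orthogonal to $c$. As $Q$ is a polynomial, the problem
$\eta'=\eta Q(\eta)$, $\eta(T)=1$, has a unique maximal solution to the left
of $T$. This solution satisfies
\[
\eta(t)=e^{-\int_t^TQ(\eta(s))\,ds}\in(0,1],
\]
so it cannot blow up and exists on $[0,T]$. For $k_1=\kappa(\eta)$ we have
$|\nu|^2=Q(\eta)$, so the last display says $y=\eta$. Hence $k_1=\kappa(y)$,
which is \eqref{eq:k1}. Conversely, if a continuous $k_1$ satisfies
$k_1=\kappa(y)$, then $y'=y|\nu|^2=yQ(y)$ and $y(T)=1$. Thus $y=\eta$ and
$k_1=\kappa(\eta)$. \qed

\section{}\label{app:C}

\textbf{Proof of Theorem~\ref{thm:iter}.} By \eqref{eq:kernel}, $I_3\equiv0$
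for the exact $k_1$, so $k_2^{(n)}=k_2$ for $n\ge1$. For $k_1$ we use the
usual Picard estimate. With $\kappa$ as in Appendix~\ref{app:B}, the functions
$k_1$ and $k_1^{(n)}$ are bounded in absolute value by
$M=\max\{1,|\kappa(0)|,|\kappa(1)|\}$. On $[-M,M]$ the map
$k\mapsto|\sigma_2+kc|^2$ has Lipschitz constant $2|c|(|\sigma_2|+M|c|)$, and
on $[0,\infty)$ the map $r\mapsto e^{-r}$ has Lipschitz constant $1$. With
$K=\max\{2M,\,2|\theta|(|\sigma_2|+M|c|)\}$ we get
\[
|k_1^{(0)}(t)-k_1(t)|\le K,\qquad
|k_1^{(n)}(t)-k_1(t)|\le K\int_t^T|k_1^{(n-1)}(s)-k_1(s)|\,ds .
\]
Induction on $n$ gives the stated bound. \qed

\end{appendices}

\section*{References}
\begin{description}
\item[\textmd{Basak,}] S., and Chabakauri, G. (2010). Dynamic mean--variance
asset allocation. \textit{Review of Financial Studies}, 23, 2970--3016.
\item[\textmd{Bj\"ork,}] T., and Murgoci, A. (2010). A general theory of
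Markovian time inconsistent stochastic control problems. Working paper, SSRN
1694759.
\item[\textmd{Bj\"ork,}] T., Murgoci, A., and Zhou, X. Y. (2014).
Mean--variance portfolio optimization with state-dependent risk aversion.
\textit{Mathematical Finance}, 24(1), 1--24.
\item[\textmd{Chen,}] Y., Li, Z., and Wang, H. (2026). Infinite-horizon
time-inconsistent stochastic linear-quadratic optimal control problems.
arXiv:2612.38251.
\item[\textmd{Lam,}] C. K., Xu, Y., and Yin, G. (2016). Dynamic portfolio
selection without risk-free assets. arXiv:1602.04975.
\item[\textmd{Lam,}] C. K., Xu, Y., and Yin, G. (2019). Dynamic portfolio
choice without cash. \textit{Quantitative Finance}, 19(2), 313--326.
\item[\textmd{Li,}] D., and Ng, W. L. (2000). Optimal dynamic portfolio
selection: multi-period mean--variance formulation. \textit{Mathematical
Finance}, 10(3), 387--406.
\item[\textmd{Markowitz,}] H. (1952). Portfolio selection. \textit{The Journal
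of Finance}, 7(1), 77--91.
\item[\textmd{Pun,}] C. S. (2018). Time-consistent mean-variance portfolio
selection with only risky assets. \textit{Economic Modelling}, 75, 281--292.
\item[\textmd{Strotz,}] R. H. (1955). Myopia and inconsistency in dynamic
utility maximization. \textit{The Review of Economic Studies}, 23, 165--180.
\item[\textmd{Wang,}] T. (2020). On closed-loop equilibrium strategies for
mean-field stochastic linear quadratic problems. \textit{ESAIM: Control,
Optimisation and Calculus of Variations}, 26, 41.
\item[\textmd{Yong,}] J. (2013). Linear-quadratic optimal control problems for
mean-field stochastic differential equations. \textit{SIAM Journal on Control
and Optimization}, 51(4), 2809--2838.
\item[\textmd{Yong,}] J. (2017). Linear-quadratic optimal control problems for
mean-field stochastic differential equations: time-consistent solutions.
\textit{Transactions of the American Mathematical Society}, 369, 5467--5523.
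\item[\textmd{Zhou,}] X. Y., and Li, D. (2000). Continuous-time mean--variance
portfolio selection: a stochastic LQ framework. \textit{Applied Mathematics
and Optimization}, 42(1), 19--33.
\end{description}

\end{document}
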